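# A Cubic Overestimation Method that Learns Conic Structure for Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Up to a matrix of rank three, the Hessians of a conic cubic model lie in a plane of symmetric matrices. We show that structure of this kind can be learned and exploited from gradients alone. Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz Hessian $H$ and initial gap at most $\Delta$, and put $N=\lceil\sqrt L\,\Delta\,\epsilon^{-3/2}\rceil$. Suppose that $H(x)-H(x')$ is always within nuclear distance $\chi L\|x-x'\|$ of a fixed but unknown matrix space of dimension at most $m$, where $m,\chi\ge1$. Given $L,m,\chi$ and exact gradients, our randomized method always finds a point with gradient norm at most $\epsilon$. Its expected number of gradient evaluations is $O(mn\log n+m^{1/6}\chi^{1/3}N\log^{4/3}n)$.

If $f$ is a smooth function of a bounded number of unknown quadratics, the bound is $O(n\log n+N\log^{4/3}n)$, whereas the best general bound is $O(n+n^{1/3}N)$. A variant with a larger start-up cost has leading term $(\sqrt m+\chi)^{1/3}N\log^{4/3}n$. By a known lower bound, this term is optimal up to the logarithm when $N$ is large and $\max\{\sqrt m,\chi\}$ lies between a constant multiple of $\log N$ and $N^{3/2}$.

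**Key words.** cubic overestimation, conic model, quasi-Newton method, evaluation complexity, nuclear norm, unconstrained optimization

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $n\ge2$ and $f$ is smooth and possibly nonconvex, with gradient $g$ and Hessian $H$. The Hessian is not available. The cost of a method is the number of gradients it evaluates to find a point with $\|g(x)\|\le\epsilon$.

Cubic overestimation was analyzed by Nesterov and Polyak [2] and made adaptive by Cartis, Gould and Toint [3]. Zhao [1] combined it with the conic models of Davidon and Sorensen [4, 5], obtaining the adaptive conic cubic overestimation (ACCO) model

$$c(s)=f(x)+\frac{g(x)^Ts}{1+h^Ts}+\frac{s^TBs}{2(1+h^Ts)^2}+\frac\sigma3\|s\|^3.\tag{1.2}$$

Theorem 5.4 of [1] gives $O(\epsilon^{-2})$ iterations when $g$ is Lipschitz and the model data are bounded. That theorem also contains a bound $c_8\epsilon^{-3/2}$. However, $c_8$ is proportional to $\sqrt{\sigma_0}$, and $\sigma_0$ must be of order at least $1/\epsilon$, so the order is unchanged. The conic term brings no gain in either bound.

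With only a Lipschitz gradient, the order $\epsilon^{-2}$ is optimal [6]. If $H$ is also $L$-Lipschitz, then $O(\epsilon^{-7/4})$ gradients suffice [7], which is optimal for deterministic methods in high dimension [8]. Let $\Delta$ bound the initial gap and put

$$N=\lceil\sqrt L\,\Delta\,\epsilon^{-3/2}\rceil .$$

Building on lazy Hessians [9], Adil et al. [10] and Chen et al. [11] reached the bound $O(n+n^{1/3}N)$, the former with logarithmic factors. Wu et al. [13] proved that its leading term is optimal over the whole class. Further progress must therefore use a finer description of $f$. Mokhtari and Patitucci [12] replace $n$ by the number of column groups of a supplied sparsity pattern. Liu et al. [14] obtain $\tilde O(\epsilon^{-5/3})$ when $H$ has bounded nuclear norm. Neither description suits conic functions, whose Hessians are dense and change in every direction at once.

Our starting point is that the Hessian of (1.2) has the form

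$$\nabla^2c(s)=\frac{B}{(1+h^Ts)^2}+\sigma\|s\|I+\Big(ha(s)^T+a(s)h^T+\sigma\frac{ss^T}{\|s\|}\Big)\tag{1.3}$$

for some vector $a(s)$, the last term being zero at $s=0$. Apart from a matrix of rank at most three, it stays in $\operatorname{span}\{B,I\}$. This suggests describing an objective by numbers $m,\chi\ge1$ such that

$$\operatorname{dist}_*\big(H(x)-H(x'),\mathcal L\big)\le\chi L\|x-x'\|\tag{1.4}$$

for some space $\mathcal L$ of symmetric matrices with $\dim\mathcal L\le m$. The distance is taken in the nuclear norm, and **the space $\mathcal L$ is not given to the method**. Every $L$-Lipschitz Hessian satisfies (1.4) with $(m,\chi)=(1,n)$, and also with $(m,\chi)=(n^2,1)$.

For an $L$-Lipschitz Hessian satisfying (1.4), Theorem 5.5 bounds the expected cost of our randomized method by

$$O\big(mn\log n+m^{1/6}\chi^{1/3}N\log^{4/3}n\big).\tag{1.5}$$

The choice $(m,\chi)=(1,n)$ recovers the bound of [10, 11] up to logarithms. For objectives of the form (1.2), ratios of quadratics, and other smooth functions of a bounded number of quadratics, the factor $n^{1/3}$ falls to $\log^{4/3}n$. For such objectives, with $L$ and $\Delta$ fixed, the cost is $\tilde O(\epsilon^{-3/2})$ for all $n\le\epsilon^{-3/2}$. The general bounds above give no better than $\epsilon^{-7/4}$ once $n\ge\epsilon^{-3/4}$. Neither exponent $1/6$ nor $1/3$ in (1.5) can be lowered.

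Several ingredients have precedents. Amsel et al. [15] showed that about $\sqrt m$ matrix-vector products suffice to approximate a matrix, in the Frobenius norm, from a *known* $m$-dimensional family. Here the family is unknown and the remainder is measured in the nuclear norm. Our update is Powell's symmetric Broyden formula [16], projected as in [17]. Averaging orthogonal residuals is familiar from conjugate gradient theory, and log-determinant potentials from [18]. Dyadic differences are used for dynamic trace estimation in [19]. Enlarging a dictionary only after a failure appears in [20]. We also use the determinant argument of [21], the halving idea of [22], and barycentric spanners [23].

Section 2 states the method, and Section 3 studies the minimizers of its cubic models. Section 4 gives the assumptions and proves termination. Section 5 contains the complexity bounds, and Section 6 closes the paper.

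Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. The $j$-th largest singular value is $\varsigma_j(\cdot)$. Constants in our $O(\cdot)$ bounds are absolute.

## 2. The Method and Algorithm

The inputs are $x_0$, $\epsilon>0$, $L>0$, an integer $m\in[1,n^2]$ and a number $\chi\in[1,n]$. There are two learning rules, described below. Put

$$\Lambda=\lceil\log_2n\rceil,\qquad d=16m\Lambda,\qquad \tau=\begin{cases}6\chi\sqrt d&\text{(Rule I)},\\ 4\chi&\text{(Rule II)},\end{cases}\tag{2.1}$$

$$\kappa=\lceil21\tau+56\sqrt m\,\Lambda\rceil,\qquad \ell=\lceil\kappa^{2/3}\Lambda\rceil,\qquad J=\lceil\sqrt{300\Lambda\ell}\,\rceil,\tag{2.2}$$

$$r=\sqrt{\epsilon/(3L)},\qquad \mu=LrJ^2,\qquad \beta=L\ell r,\qquad \xi=r/(6n^2).\tag{2.3}$$

For $u\ne0$ we approximate $H(x)u$ by

$$y(x,u)=\frac{\|u\|}{\xi}\big[g(x+\xi u/\|u\|)-g(x)\big].$$

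This costs one gradient once $g(x)$ is stored. Let $\tilde H(x)$ be the symmetric part of the matrix whose columns are the values of $y(x,\cdot)$ at the coordinate vectors. It costs $n$ gradients.

We first describe the step from a point $x$. We keep a symmetric matrix $B$ and the orthogonal projector $P$ onto the directions not yet examined at $x$. For a unit vector $u$ with $Pu=u$, an *update along $u$* is

$$v=P\big(y(x,u)-Bu\big),\qquad B:=B+vu^T+uv^T-(u^Tv)uu^T,\qquad P:=P-uu^T.\tag{2.4}$$

We call $v$ its residual.

**Procedure 2.1** {Step}

*Step 0.* Given $x$ and $B$, set $g=g(x)$, $P=I$, $j=1$.

*Step 1.* Let $z_j$ be a global minimizer of
$$\psi_j(z)=g^Tz+\tfrac12z^T(B+\mu P)z+\tfrac L3\|z\|^3,$$
and put $p_j=Pz_j$.

*Step 2.* If $p_j=0$, put $v_j=0$. Otherwise update along $p_j/\|p_j\|$, and let $v_j$ be the residual. If $Pv_j\neq0$ for the new $P$, also update along $Pv_j/\|Pv_j\|$.

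*Step 3.* Call round $j$ *good* if $\|v_j\|\le\mu/2$, and *bad* otherwise. If it is good, put $s=z_j/\max\{1,\|z_j\|/r\}$, and return $s$ provided that
$$g^Ts+\tfrac12s^TBs+\tfrac L3\|s\|^3\le-Lr^3/6.$$

*Step 4.* If there have been $J$ good rounds, return the average $s$ of their points $z_j$. Otherwise set $j:=j+1$ and go to Step 1.

These updates have low rank. Changes of full rank, such as those of the first two terms of (1.3), are estimated separately, once every $\ell$ iterations.

For $t\ge1$, let $b_t$ be the largest power of two dividing $t$, and put $t'=t-b_t$ and $w_t=\kappa b_t$. Call $t$ a *root* if $t=0$ or $w_t\ge n$. For any other $t$, the matrix to be estimated is

$$M_t=\frac{H(x_{t\ell})-H(x_{t'\ell})}{\beta b_t}.\tag{2.5}$$

Let $\tilde M_t$ be the same expression with $\tilde H$ in place of $H$. A list of symmetric matrices $D_i$ defines the candidate set

$$\mathcal C=\Big\{\sum_ic_iD_i:\ \sum_ic_i^2\le1\Big\},$$

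which is $\{0\}$ for the empty list.

**Procedure 2.2** {Fit at a non-root $t$}

*Step 1.* Obtain a list, and hence $\mathcal C$, from the learning rule.

*Step 2.* Draw an $n\times w_t$ matrix $\Omega$ with independent standard normal entries and columns $\omega_i$. Let $Y$ have columns $[y(x_{t\ell},\omega_i)-y(x_{t'\ell},\omega_i)]/(\beta b_t)$.

*Step 3.* Let $T$ minimize $\|Y-T\Omega\|_*$ over $\mathcal C$. If the minimum is at most $3\tau\sqrt{w_t}$, *accept* and return $T_t=T$.

*Step 4.* Otherwise *reject*: compute $\tilde M_t$, report it to the learning rule, and return $T_t=\tilde M_t$.

**Rule I.** Keep one list, initially empty. Append a reported matrix $\tilde M_t$ if $\operatorname{dist}_*(\tilde M_t,\mathcal C)>\tau-1$.

**Rule II.** Keep a pool of lists. Initially it contains all lists of $m$ symmetric matrices with entries in $n^{-3}\mathbb Z\cap[-4n,4n]$. For each fit, draw a list uniformly from the pool, using the empty list if the pool is empty. When $\tilde M_t$ is reported, delete every list whose candidate set has nuclear distance greater than $\tau-1$ from it.

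**Algorithm 2.3**

*Step 0.* Set $k=0$, $B=0$ and $G_{-1}=0$.

*Step 1.* If $\|g(x_k)\|\le\epsilon$, stop.

*Step 2.* If $k=t\ell$ for an integer $t$, set
$$G_t=\begin{cases}\tilde H(x_k)&\text{if $t$ is a root},\\ G_{t'}+\beta b_tT_t&\text{otherwise},\end{cases}$$
with $T_t$ from Procedure 2.2, and then set $B:=B+G_t-G_{t-1}$.

*Step 3.* Run Procedure 2.1 at $x_k$. Keep the updated $B$, and let $s_k$ be the returned step. Set $x_{k+1}=x_k+s_k$ and $k:=k+1$, and go to Step 1.

**Remark.**

(1) Step 2 of Algorithm 2.3 takes over the role of the conic denominator. In (1.3) the denominator rescales one matrix, while Step 2 adjusts the weights of several learned matrices. No vector $h$ is formed.

(2) Under Rule I, the subproblems are cubic model minimizations and convex problems with one variable per member of the list. Rule II has an exponentially large pool, and serves only to determine the evaluation complexity.

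(3) Gradients and arithmetic are exact. Function values are not used, and no bound on $B$ is assumed.

## 3. Optimality conditions for the cubic models

This section concerns one call of Procedure 2.1 and needs no Lipschitz condition. Let $(B^j,P^j)$ be the pair $(B,P)$ at the start of round $j$, and let $(\bar B,\bar P)$ be the final pair. Let $u_1,u_2,\dots$ be the update directions. They are orthonormal, so there are at most $n$ of them. Every bad round contains an update, so the call ends.

The first lemma records the effect of the updates.

**Lemma 3.1** *(a) At every moment of the call, $PBP=PB^1P$, and $Bz=\bar Bz$ whenever $Pz=0$.*

*(b) If $W$ is symmetric and $\|y(x,u_i)-Wu_i\|\le\delta$ for all $i$, then*
$$\bar B-W=\bar P(B^1-W)\bar P+\sum_iE_i,\tag{3.1}$$
*where there is one symmetric $E_i$ for each update, with $\operatorname{rank}E_i\le2$ and $\|E_i\|\le2\delta$.*

**Proof.** In (2.4), both $u$ and $v$ lie in the range of $P$. The update therefore leaves $Bz$ unchanged if $Pz=0$, and the kernel of $P$ only grows. Each term of the correction has $u$ as its left or right factor, so it vanishes when multiplied on both sides by a later projector. This proves (a).

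Let $P_i$ be the projector after update $i$, with $P_0=I$. That update adds its residual to $Bu_i$, so (a) gives $P_{i-1}\bar Bu_i=P_{i-1}y(x,u_i)$. Put $X=\bar B-W$ and $e_i=P_{i-1}Xu_i$. Then $\|e_i\|\le\delta$ and
$$E_i:=P_{i-1}XP_{i-1}-P_iXP_i=e_iu_i^T+u_i(P_ie_i)^T.$$
Summing over $i$ and using (a) gives (3.1). □

Define the final model
$$\psi(s)=g^Ts+\tfrac12s^T\bar Bs+\tfrac L3\|s\|^3.$$
The returned step either decreases this model or nearly solves its Newton equation.

**Lemma 3.2** *The returned step satisfies $\|s\|\le r$ and $\bar Ps=0$. Moreover,*
$$\psi(s)\le-Lr^3/6\qquad\text{or}\qquad\|g+\bar Bs\|\le\tfrac94Lr^2.\tag{3.2}$$

**Proof.** After round $j$, the vectors $z_j,p_j,v_j$ lie in the kernel of $P$. Hence $\bar Ps=0$, and the quantity tested in Step 3 equals $\psi(s)$. Lemma 3.1(a) also gives
$$\bar Bz_j=B^jz_j+\|p_j\|v_j.\tag{3.3}$$
The optimality condition for $z_j$ is
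$$g+B^jz_j+\mu p_j+L\|z_j\|z_j=0.\tag{3.4}$$
Therefore
$$\gamma_j:=\nabla\psi(z_j)=\|p_j\|v_j-\mu p_j.$$
This vector lies in the range of $P^j$ and in the kernel of every projector after round $j$. So the $\gamma_j$ are mutually orthogonal.

Let round $j$ be good. Since $z_j^Tv_j=p_j^Tv_j$, equation (3.3) yields
$$\psi(\theta z_j)\le\psi_j(\theta z_j)-\tfrac\mu4\theta^2\|p_j\|^2\qquad(\theta\in\mathbb R).\tag{3.5}$$
From $\psi_j(z_j)\le\psi_j(-z_j)$ we have $g^Tz_j\le0$. For $0\le\theta\le1$, equation (3.4) then gives
$$\psi_j(\theta z_j)=\big(\theta-\tfrac{\theta^2}2\big)g^Tz_j-\big(\tfrac{\theta^2}2-\tfrac{\theta^3}3\big)L\|z_j\|^3\le-\tfrac L6\|\theta z_j\|^3.$$
Thus a good round with $\|z_j\|\ge r$ returns in Step 3. Any return in Step 3 gives $\|s\|\le r$ and the first alternative in (3.2).

Suppose the call returns in Step 4. Then every good round has $\|z_j\|<r$ and $\psi(z_j)>-Lr^3/6$, so $\|s\|<r$. For a good round $j$, let $z$ be the point of the preceding good round, or $0$ if there is none. As $P^jz=0$, we have $\psi_j(z_j)\le\psi_j(z)=\psi(z)$. Also $\|\gamma_j\|\le\frac32\mu\|p_j\|$. Hence (3.5) implies
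$$\psi(z_j)\le\psi(z)-\|\gamma_j\|^2/(9\mu).$$
Summing over the good rounds, we obtain
$$\sum\|\gamma_j\|^2\le\tfrac32\mu Lr^3=\tfrac32L^2r^4J^2.$$
By orthogonality, the average of these $J$ vectors has norm at most $\sqrt{3/2}\,Lr^2$. Finally, $g+\bar Bs$ is the average of $\gamma_j-L\|z_j\|z_j$, and $\sqrt{3/2}+1<9/4$. □

## 4. Convergence analysis

Call $(x,x')$ a *close pair* if $f(x)\le f(x_0)$ and $\|x'-x\|\le\sqrt{\epsilon/L}$. We need conditions only on such pairs.

**Assumption 4.1**

A1. For every close pair, $f$ is twice continuously differentiable near $x'$. Also $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

A2. $\|H(x)-H(x')\|\le L\|x-x'\|$ for every close pair.

A3. There is a space $\mathcal L$ of symmetric matrices, of dimension at most $m$, such that (1.4) holds for every close pair.

The algorithm will evaluate $g$ only within distance $r$ of the level set, so $f$ may have poles elsewhere. For example, consider (1.2) on the half-space $1+h^Ts>0$. If its level set is compact, then A1 and A2 hold for some $L$ and all small $\epsilon$.

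The next lemma derives A3 from an algebraic property such as (1.3). No bound on the size of the low-rank part is required.

**Lemma 4.2** *Suppose that A1 and A2 hold. Suppose also that, for every close pair, $H(x)-H(x')$ is the sum of a matrix of rank at most $\varrho$, where $\varrho\geq1$, and a member of a fixed space $\mathcal L_0$ of dimension at most $m$. Then A3 holds with $\chi=\min\{n,(m+1)^2\varrho\}$.*

**Proof.** The value $\chi=n$ always works. We may assume $m<n(n+1)/2$, since otherwise $\mathcal L$ can be the space of all symmetric matrices.

Let $\mathcal S$ be the set of quotients $M=(H(x)-H(x'))/(L\|x-x'\|)$ over close pairs with $x\ne x'$. Then $\|M\|\le1$. For each $M$, fix $A(M)\in\mathcal L_0$ with $\operatorname{rank}(M-A(M))\le\varrho$.

Take a finite subset of $\mathcal S$. Choose members $M^1,\dots,M^j$ of it, with $j\le m$, whose images under $A$ form a basis of the span of all its images and have the largest possible absolute determinant. By Cramer's rule, every $M$ in the subset has $A(M)=\sum c_iA(M^i)$ with $|c_i|\le1$. Then $M-\sum c_iM^i$ has rank at most $(m+1)\varrho$ and norm at most $m+1$. Its nuclear norm is at most $(m+1)^2\varrho$.

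Hence the closed sets $\{\mathcal L:\operatorname{dist}_*(M,\mathcal L)\le(m+1)^2\varrho\}$, for $M\in\mathcal S$, have the finite intersection property in the compact Grassmannian of $m$-dimensional spaces. Any common member satisfies A3. □

Put $\eta=L\xi/2=Lr/(12n^2)$. If $f(x)\le f(x_0)$, then A2 gives
$$\|y(x,u)-H(x)u\|\le\eta\|u\|,\qquad\|\tilde H(x)-H(x)\|_*\le n\eta.\tag{4.1}$$

We now show that the random choices do not affect termination.

**Theorem 4.3** *Suppose that A1 and A2 hold. For every outcome of its random choices, Algorithm 2.3 stops at a point $x_K$ with $\|g(x_K)\|\le\epsilon$ and $K\le63N+1$. Moreover, $f(x_k)\le f(x_0)$ for all $k<K$.*

**Proof.** Let $f(x_k)\le f(x_0)$, and write $x=x_k$, $s=s_k$. Apply (3.1) with $W=H(x)$ and $\delta=\eta$. Since $\bar Ps=0$,
$$\|(\bar B-H(x))s\|\le2n\eta r\le Lr^2/6.$$
In the second case of (3.2), Taylor's formula gives
$$\|g(x+s)\|\le\big(\tfrac94+\tfrac16+\tfrac12\big)Lr^2<3Lr^2=\epsilon,$$
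and the algorithm stops. In the first case,
$$f(x+s)-f(x)\le g^Ts+\tfrac12s^TH(x)s+\tfrac L6\|s\|^3\le\psi(s)+\frac{Lr^3}{12}\le-\frac{Lr^3}{12}.$$
By induction, every iteration except possibly the last decreases $f$ by at least $Lr^3/12$. Thus $K-1\le12\Delta/(Lr^3)\le63N$. □

## 5. Complexity analysis

It remains to count the gradients used within the iterations. Assumption 4.1 is in force in Lemmas 5.1, 5.2 and 5.4.

The points in (2.5) are joined by $b_t\ell$ steps of length at most $r$. Summing A2 and A3 along these steps, and using (4.1), we get
$$\|M_t\|\le1,\qquad\operatorname{dist}_*(M_t,\mathcal L)\le\chi,\qquad\|\tilde M_t-M_t\|_*\le1/b_t.\tag{5.1}$$
Every reported matrix $D$ therefore has $\|D\|\le2$ and a decomposition
$$D=A+R,\qquad A\in\mathcal L,\qquad\|R\|_*\le2\chi,\qquad\|A\|_F\le2\sqrt n+2\chi\le4n.\tag{5.2}$$

We begin with the learning rules.

**Lemma 5.1** *Under Rule I, the list always has fewer than $d$ members. Under Rule II, the pool is never empty. Under both rules, every candidate $T\in\mathcal C$ has $\|T\|\le4n^3$.*

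**Proof.** Consider Rule I, and decompose the members of the list as $D_i=A_i+R_i$ according to (5.2). Give $\mathcal L$ the Frobenius inner product, and define on it the operator
$$\Sigma_jX=X/n+\sum_{i\le j}\langle A_i,X\rangle A_i.$$
Suppose that $D_{j+1}$ is appended, with $j<d$. We claim that $\langle A_{j+1},\Sigma_j^{-1}A_{j+1}\rangle>1$.

Otherwise, put $X=\Sigma_j^{-1}A_{j+1}$ and $c_i=\langle A_i,X\rangle$. Then
$$A_{j+1}=X/n+\sum_{i\le j} c_iA_i,\qquad\|X\|_F^2/n+\sum_{i\le j} c_i^2\le1.$$
In particular $\|X/n\|_*\le1$, and
$$\Big\|D_{j+1}-\sum_{i\le j} c_iD_i\Big\|_*\le1+2\chi+2\chi\sqrt d\le\tau-1.$$
This contradicts the rule and proves the claim.

By the determinant formula for a rank-one update, $\det\Sigma_{j+1}>2\det\Sigma_j$. If the list reached length $d$, then, since $d\le16n^3$,
$$2^d<\det(n\Sigma_d)\le(1+16n^3d)^m\le(257n^6)^m\le2^{15m\Lambda}.$$
This contradicts $d=16m\Lambda$. Candidates therefore have norm at most $2\sqrt d\le4n^3$.

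For Rule II, take a Frobenius-orthonormal basis of $\mathcal L$ and pad it with zero matrices to length $m$. Multiply each member by $4n$, and round its entries toward zero to multiples of $n^{-3}$. The resulting list belongs to the initial pool. Rounding moves each member by at most $n^{-3/2}$ in nuclear norm. By (5.2), every reported matrix is within distance
$$2\chi+\sqrt m\,n^{-3/2}\le2\chi+1\le\tau-1$$
of its candidate set. This list is therefore never deleted. Finally, all candidates under Rule II have norm at most $\sqrt m\cdot4n^2\le4n^3$. □

For a non-root $t$, let $Z_t$ be the part of the spectral decomposition of $M_t-T_t$ that belongs to eigenvalues of modulus greater than $1/b_t$. Then always
$$\|M_t-T_t-Z_t\|\le1/b_t,\qquad\|Z_t\|\le5n^3.\tag{5.3}$$

The next lemma shows that an adequate list is rarely rejected, and that $Z_t$ has small expected rank whether or not the list is adequate.

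**Lemma 5.2** *Condition on everything that precedes the draw of $\Omega$ in the fit at $t$.*

*(a) If $\operatorname{dist}_*(M_t,\mathcal C)\le\tau$, the probability of rejection is at most $2/n$.*

*(b) In all cases, $\mathbb E\operatorname{rank}Z_t\le w_t+2$.*

**Proof.** Write $M=M_t$ and $w=w_t<n$. Both $M$ and $\mathcal C$ are fixed by the conditioning. By Markov's inequality, $\|\Omega\|_F\le n^{3/2}$ except with probability at most $1/n$. On that event, (4.1) gives
$$\|Y-M\Omega\|_*\le\sqrt w\,\frac{2\eta}{\beta}\|\Omega\|_F\le\sqrt w.\tag{5.4}$$

(a) Choose $T^*\in\mathcal C$ with $\|M-T^*\|_*\le\tau$, and let $M-T^*=\sum\lambda_ie_ie_i^T$ be a spectral decomposition. Then
$$\|(M-T^*)\Omega\|_*\le\sum|\lambda_i|\,\|\Omega^Te_i\|\le\tau X,$$
where $X$ is a fixed convex combination of the variables $\|\Omega^Te_i\|$. Each of these is the norm of a standard normal vector in $\mathbb R^w$. Jensen's inequality gives $\mathbb E\exp(X^2/4)\le2^{w/2}$, so
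$$\mathbb P(X>2\sqrt w)\le2^{w/2}e^{-w}\le e^{-w/2}\le1/n.$$
Outside the two exceptional events, $\|Y-T^*\Omega\|_*\le3\tau\sqrt w$, and the fit is accepted.

(b) Let $\Gamma$ be a $w\times w$ standard normal matrix. Its nuclear norm is at least the trace of the triangular factor in its QR factorization. The diagonal entries of that factor are distributed as norms of standard normal vectors of dimensions $w,\dots,1$. Hence
$$\mathbb E\|\Gamma\|_*\ge\sum_{j=1}^w\sqrt{2j/\pi}\ge w^{3/2}/2.$$
An $a$-Lipschitz function of a standard normal vector falls below its mean by $z$ or more with probability at most $\exp(-z^2/(2a^2))$ [24]. The nuclear norm is $\sqrt w$-Lipschitz with respect to $\|\cdot\|_F$. Thus
$$\mathbb P\big(\|\Gamma\|_*\le w^{3/2}/4\big)\le e^{-w^2/32}.$$

For a fixed symmetric $E$, let the columns of $V$ be orthonormal eigenvectors for its $w$ eigenvalues of largest modulus. Then $\|E\Omega\|_*\ge\varsigma_w(E)\|V^T\Omega\|_*$, and $V^T\Omega$ is distributed as $\Gamma$. So, except with probability at most $e^{-w^2/32}$,
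$$\|E\Omega\|_*\ge\tfrac14w^{3/2}\varsigma_w(E).\tag{5.5}$$

By Lemma 5.1, $\mathcal C$ is the image of a Euclidean unit ball of dimension at most $d$ under a linear map of norm at most $4n^3$. It therefore has an $n^{-3/2}$-net in the spectral norm with at most
$$(12n^{9/2})^d\le e^{96m\Lambda^2}$$
points. Since $w^2/32\ge98m\Lambda^2$, inequality (5.5) holds for $E=M-T'$ at all net points $T'$, except with probability at most $1/n$.

Suppose this is so, and that $\|\Omega\|_F\le n^{3/2}$. If $T$ is accepted, let $T'$ be a nearest net point. Then $\|(T-T')\Omega\|_*\le\sqrt w$, and (5.4) gives $\|(M-T')\Omega\|_*\le5\tau\sqrt w$. Consequently
$$\varsigma_w(M-T)\le\frac{20\tau}w+n^{-3/2}\le\frac{21\tau}w\le\frac1{b_t},$$
so $\operatorname{rank}Z_t<w$. After a rejection, $Z_t=0$ by (5.1). The exceptional events have total probability at most $2/n$, and the rank never exceeds $n$. □

The matrices $Z_t$ are never computed. The updates (2.4) correct them when they affect a step. To bound the cost of these corrections, put
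$$\delta=3\Lambda\beta,\qquad\alpha=16\delta,\qquad\Phi(F)=\tfrac12\ln\det(I+F^2/\alpha^2)\ge0$$
for symmetric $F$. By (2.2) and (2.3), $\mu\ge100\delta$.

**Lemma 5.3** *Let $E$ and $F$ be symmetric, and let $P$ be an orthogonal projector.*

*(a) $\Phi(F+E)\le\Phi(F)+\operatorname{rank}(E)\ln(1+\|E\|/\alpha)$.*

*(b) $\Phi(PFP)\le\Phi(F)$.*

*(c) If $Pv=0$, $\|v\|>\mu/2$, and $\|v+Fu\|\le\delta$ for some unit vector $u$, then $\Phi(PFP)\le\Phi(F)-1$.*

**Proof.** With $\mathrm i^2=-1$, we have $\Phi(F)=\ln|\det(I+\mathrm iF/\alpha)|$. Hence
$$\Phi(F+E)-\Phi(F)=\ln|\det(I+X)|,\qquad X=\mathrm i(I+\mathrm iF/\alpha)^{-1}E/\alpha.$$
The matrix $X$ has at most $\operatorname{rank}E$ nonzero eigenvalues, each of modulus at most $\|E\|/\alpha$. This proves (a).

Let $S=I+F^2/\alpha^2$. For a unit vector $e$ and $Q=I-ee^T$, we have $(QFQ)^2\preceq QF^2Q$. Cramer's rule, in an orthonormal basis containing $e$, gives
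$$\det(I+QF^2Q/\alpha^2)=(e^TS^{-1}e)\det S.$$
Therefore
$$\Phi(QFQ)\le\Phi(F)+\ln\|S^{-1/2}e\|\le\Phi(F).$$
Applying this successively along an orthonormal basis of $\ker P$ proves (b).

For (c), begin that basis with $e=v/\|v\|$. Since $\|S^{-1/2}F\|\le\alpha$,
$$\|S^{-1/2}e\|\le\frac{\alpha+\delta}{\|v\|}\le\frac{17}{50}<\exp(-1).\qquad\square$$

We can now charge the bad rounds to the good rounds and to the ranks of the $Z_t$.

**Lemma 5.4** *The total number of rounds in all calls of Procedure 2.1 is at most*
$$2JK+12\Lambda\sum_t\operatorname{rank}Z_t,$$
*where the sum is over the fits performed.*

**Proof.** Let $\mathcal A(t)$ consist of the indices $t,t',t'',\dots$ that precede the first root in this sequence. Passing from $t$ to $t'$ deletes the lowest nonzero binary digit. Hence a non-root $i$ belongs to $\mathcal A(t)$ exactly when
$$i\le t<i+b_i.\tag{5.6}$$
The numbers $b_i$ for $i\in\mathcal A(t)$ are distinct powers of two below $n$, so $|\mathcal A(t)|\le\Lambda$. Define
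$$W_t=G_t+\sum_{i\in\mathcal A(t)}\beta b_iZ_i.$$

For a non-root $t$,
$$H(x_{t\ell})-G_t=H(x_{t'\ell})-G_{t'}+\beta b_t(M_t-T_t).$$
Unfolding this identity down to a root, and using (4.1) and (5.3), gives $\|H(x_{t\ell})-W_t\|\le n\eta+\Lambda\beta$. If $t=\lfloor k/\ell\rfloor$, then $\|H(x_k)-H(x_{t\ell})\|\le\beta$. Every update direction $u$ in iteration $k$ therefore satisfies
$$\|y(x_k,u)-W_tu\|\le(n+1)\eta+(\Lambda+1)\beta\le\delta.\tag{5.7}$$

We follow the potential $\Phi(B-W_t)$. It is zero at the start of the first call.

Consider a call with $n_g$ good rounds and $n_b$ bad rounds, and put $F_j=P^j(B^1-W_t)P^j$. In a bad round with first update direction $u$, Lemma 3.1(a) gives
$$v_j+F_ju=P^j\big(y(x_k,u)-W_tu\big).$$
This has norm at most $\delta$ by (5.7), and the projector after the round annihilates $v_j$. Parts (b) and (c) of Lemma 5.3 now give
$$\Phi\big(\bar P(B^1-W_t)\bar P\big)\le\Phi(B^1-W_t)-n_b.$$
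In (3.1), each $E_i$ adds at most $2\ln(1+2\delta/\alpha)\le1/4$ to the potential. There are at most two updates per round. Thus
$$\Phi(\bar B-W_t)\le\Phi(B^1-W_t)+\tfrac12(n_g-n_b).\tag{5.8}$$

When Step 2 of Algorithm 2.3 passes from $t-1$ to $t$, the term $G_t-G_{t-1}$ cancels in $B-W_t$. This difference changes only by the terms $\pm\beta b_iZ_i$ for indices that enter or leave $\mathcal A(t)$. By (5.6), each index enters once and leaves at most once. By Lemma 5.3(a) and (5.3), each such change raises the potential by at most
$$\operatorname{rank}(Z_i)\ln(1+5n^4/48)\le3\Lambda\operatorname{rank}Z_i.$$

Sum these bounds and (5.8) over the run. As $\Phi\ge0$, the number of bad rounds exceeds the number of good rounds by at most $12\Lambda\sum_t\operatorname{rank}Z_t$. There are at most $JK$ good rounds. □

The main result follows by adding up the costs.

**Theorem 5.5** *Suppose that Assumption 4.1 holds, with $1\le m\le n^2$ and $1\le\chi\le n$, and let $N=\lceil\sqrt L\,\Delta\,\epsilon^{-3/2}\rceil$. Algorithm 2.3 always returns a point with $\|g(x)\|\le\epsilon$. Its expected number of gradient evaluations is*
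$$O\big(mn\log n+m^{1/6}\chi^{1/3}N\log^{4/3}n\big)\quad\text{under Rule I},\tag{5.9}$$
$$O\big(mn^4\log n+(\sqrt m+\chi)^{1/3}N\log^{4/3}n\big)\quad\text{under Rule II}.\tag{5.10}$$

**Proof.** By Theorem 4.3, only indices $t\le\bar t:=63N/\ell$ occur. For each power of two $b$, at most $\bar t/b$ of them have $b_t=b$. Hence
$$\sum_{t\le\bar t,\ t\text{ not a root}}w_t\le\kappa\Lambda\bar t.\tag{5.11}$$
The positive roots are the multiples of the least power of two $b$ with $\kappa b\ge n$. So there are at most $\kappa\bar t/n$ of them.

The iterates cost $K+1$ gradients, the roots at most $n+\kappa\bar t$, and the matrices $Y$ at most $2\kappa\Lambda\bar t$. Each round costs at most two gradients. By Lemmas 5.2(b) and 5.4 and by (5.11), the expected number of rounds is at most $2JK+36\kappa\Lambda^2\bar t$. From (2.2),
$$J=O(\kappa^{1/3}\Lambda),\qquad\kappa\Lambda^2\bar t\le63\kappa^{1/3}\Lambda N.$$
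Thus the expected cost, apart from rejections, is
$$O(n+\kappa^{1/3}\Lambda N).\tag{5.12}$$

Each rejection costs $2n$ gradients. Call a list *far* at $t$ if its candidate set has $\operatorname{dist}_*(M_t,\mathcal C)>\tau$. By (5.1), it then has $\operatorname{dist}_*(\tilde M_t,\mathcal C)>\tau-1$.

Under Rule I, a rejection with a far list lengthens the list. By Lemma 5.1, this happens fewer than $d$ times. With Lemma 5.2(a), the expected number of rejections is at most $d+2\bar t/n$.

Under Rule II, let $\phi_t$ be the fraction of the pool that is far at $t$. It is determined before the list is drawn. If $\phi_t\le1/n$, the conditional probability of rejection is at most $3/n$. If $\phi_t>1/n$, a rejection multiplies the size of the pool by at most $1-1/n$. The pool starts with at most $(9n^4)^{mn^2}\le e^{5mn^2\Lambda}$ lists and never empties. Hence the expected number of rejections is at most $5mn^3\Lambda+3\bar t/n$.

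Add these costs to (5.12). Finally, $\kappa=O(\chi\sqrt m\,\Lambda)$ under Rule I, and $\kappa=O((\sqrt m+\chi)\Lambda)$ under Rule II. □

The first consequence covers the conic objectives that motivated A3. None of the functions or vectors in the representations below needs to be known.

**Corollary 5.6** *Suppose that A1 and A2 hold, and let $1\le p\le n^2$. With $m$ and $\chi$ chosen as in the proof, Rule I has the following expected costs.*

*(a) If $f$ has the form (1.2), the cost is $O(n\log n+N\log^{4/3}n)$.*

*(b) If $f=F(q_1,\dots,q_p)$ at the points of all close pairs and near them, where $F$ is $C^2$ and the $q_i$ are polynomials of degree at most two, the cost is $O(pn\log n+p^{7/6}N\log^{4/3}n)$.*

*(c) If $f$ is a quadratic plus $\sum_{i=1}^p\varphi_i(a_i^Tx)$, where the $\varphi_i$ are $C^2$, the cost is $O(pn\log n+p^{1/6}N\log^{4/3}n)$.*

**Proof.** For (a), apply Lemma 4.2 to (1.3) with $m=2$ and $\varrho=6$. For (b),
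$$H=\sum_i(\partial_iF)\nabla^2q_i+\sum_{i,j}(\partial_{ij}F)\nabla q_i\nabla q_j^T.$$
The matrices $\nabla^2q_i$ are constant and the second sum has rank at most $p$. So Lemma 4.2 applies with $m=p$ and $\varrho=2p$. For (c), take $\mathcal L=\operatorname{span}\{a_ia_i^T\}$, $m=p$ and $\chi=1$. □

In case (c) with $p=O(n)$, the exponent of $n$ in the leading term falls from $1/3$ to $1/6$.

The parameters can be removed from the input at a logarithmic price.

**Corollary 5.7** *Let $f$ be differentiable on $\mathbb R^n$. For either rule there is a method whose only inputs are $x_0$, $\epsilon$ and a number $L_0>0$, with the following property. For every triple $(L,m,\chi)$ as in Theorem 5.5 with $L\ge L_0$, its expected cost is at most $O(\log^2n\,\log^2(2L/L_0))$ times the bound of that theorem.*

**Proof.** Run independent copies of Algorithm 2.3 with parameters
$$\big(2^iL_0,\ \min\{2^j,n^2\},\ \min\{2^l,n\}\big),\qquad i\ge0,\quad0\le j\le2\Lambda,\quad0\le l\le\Lambda.$$
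Every copy is well defined, whether or not its parameters are valid. At stage $a=1,2,\dots$, give copy $(i,j,l)$ one evaluation if $(i+1)^2$ divides $a$. Stop when any copy stops.

The first $a$ stages use at most $10\Lambda^2a$ evaluations. Assumption 4.1 is preserved when $L$, $m$ or $\chi$ increases. Thus some copy has valid parameters, each at most twice the corresponding member of $(L,m,\chi)$. If this copy needs $Q$ evaluations, the method stops by stage $(i+1)^2Q$. Take expectations. □

One may also give every second evaluation to steepest descent with backtracking. The combined method then keeps the $O(\epsilon^{-2})$ guarantee of [1] when only the gradient is Lipschitz.

We finish with optimality. We use Theorem 3.1 of the preprint [13], with a Hessian budget of one, which implies the following statement. There are absolute constants $C_0,c_0,N_0>0$ with this property. Let $N'\ge N_0$ and $p\ge C_0\log(2+N')$. Suppose a randomized method returns a point with $\|\nabla\varphi\|\le1$, with probability at least $2/3$, for every $C^2$ function $\varphi$ on $\mathbb R^p$ with 1-Lipschitz Hessian and $\varphi(0)-\inf\varphi\le N'$. Then it needs at least $c_0\min\{p^{1/3}N',(N')^{3/2}\}$ evaluations of $(\varphi,\nabla\varphi)$ in the worst case.

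**Proposition 5.8** *Let $1\le m\le n^2$, $1\le\chi\le n$ and $p=\lfloor\max\{\sqrt m,\chi\}\rfloor$. Suppose that $N\ge N_0+2$ and $C_0\log(2+N)\le p\le N^{3/2}$. Every randomized method that uses values and gradients, and always finds a point with $\|g(x)\|\le\epsilon$ under Assumption 4.1, has worst-case expected cost $\Omega((\sqrt m+\chi)^{1/3}N)$.*

**Proof.** Take $N'=N-1$ and $x_0=0$. For $\varphi$ as above, put
$$f(x)=\epsilon^{3/2}L^{-1/2}\varphi\big(\sqrt{L/\epsilon}\,\Pi x\big),$$
where $\Pi$ extracts the first $p$ coordinates. Then A1 and A2 hold, and the norm of $g$ is $\epsilon$ times that of $\nabla\varphi$ at the corresponding point.

If $p\le\chi$, then A3 holds with $\mathcal L=\{0\}$. Otherwise $p^2\le m$, and A3 holds with the space of symmetric matrices supported on the first $p$ coordinates.

Stop the method after three times its worst-case expected cost. By Markov's inequality it succeeds with probability at least $2/3$, so the cited bound applies. Since $N'\ge N/2$ and $(\sqrt m+\chi)/4\le p\le N^{3/2}$, the result follows. □

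In this range, the leading term of (5.10) is optimal up to the factor $\log^{4/3}n$. So is the leading term of (5.9) when either $m$ or $\chi$ is bounded.

## 6. Conclusions

For objectives with Lipschitz Hessian, the factor $n^{1/3}$ in the optimal gradient complexity can be replaced by $m^{1/6}\chi^{1/3}\log^{4/3}n$, in expectation and with a start-up cost of $O(mn\log n)$. Here $m$ and $\chi$ measure how far the changes of the Hessian are from an unknown linear space of matrices. Both are bounded for conic cubic objectives, which therefore admit the $\epsilon^{-3/2}$ rate of cubic Newton from gradients alone, with only a logarithmic dimension factor in the leading term.

We have not shown that the start-up costs are optimal. It also remains open whether the leading term of Rule II can be combined with the start-up cost of Rule I, and whether randomization can be avoided.
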